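# When More Bits Hurt: The Effective Bit Width of Tuned Mixed-Precision Decentralized Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

RADeMuon is a quantized decentralized Muon method whose bit widths may differ across clients and rounds. Its convergence bound suggests that raising any width helps. We show that this is false, even after tuning. Let $b$ be the smallest weight width in use, and let $b'$ be the smallest one whose grid does not contain the $b$-bit grid. Consider smooth, homogeneous, stochastic objectives with quadratic growth, with gradients and momentum of at least $b$ bits and non-increasing stepsizes of at most $1/K$, where $K$ is the number of local steps. With all other problem parameters fixed and $b$ large, the best worst-case gradient norm is $2^{-b_{\rm eff}}$ up to a factor $O(\sqrt b)$, where

$$b_{\rm eff}=\min\{b,\ (b+b')/4\}.$$

The factor is constant when all widths are powers of two. The upper bound covers nonconvex objectives and time-varying networks, and the lower bound needs only one client. We also give a quadratic example on a complete network where adding one bit to one client worsens the attainable error from $O(2^{-b})$ to $\Omega(2^{-b/2})$. That lower bound holds over every horizon of at least $2^b$ rounds, for every optimizer whose bounded updates are computed from gradients alone.

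## 1 Introduction

RADeMuon (Anonymous, 2027) trains a matrix parameter over a network while storing weights, gradients and momentum with blockwise stochastic rounding. Each client may change its widths in every round. The accompanying analysis summarizes a width by a relative variance of order $4^{-b}$. The resulting bound retains a constant multiple of the gradient noise, and its weight-quantization term grows as the stepsize shrinks. It therefore leaves open what accuracy a given set of widths permits.

Answering this requires overcoming three obstacles. **(i) Rounding noise depends on position.** A weight already on the grid is rounded without error, whereas a weight passed between incompatible grids keeps moving. **(ii) The grids move.** Each client scales its grid by the largest entry of a block, and both updates and averaging change that entry. **(iii) Tuning may compensate.** Failure at small stepsizes proves little, because larger steps may correct the rounding noise. This leads to our question: *What accuracy can mixed-precision decentralized Muon attain under its best tuning?*

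**Table 1:** Guarantees for training with quantized weights. The rounding models differ between rows.

| Work | Rounding model | Upper bound | Lower bound |
|---|---|---|---|
| Tang et al. (2025), Muon | Relative error $q$, master weights | $O(T^{-1/4})$ if $q=O(T^{-1/2})$ | – |
| Nikdan et al. (2026), momentum SGD | Zero-mean noise | Constant floor with error compensation | Squared gradient $\propto1/\eta$ as $\eta\to0$ without compensation |
| Anonymous (2027), RADeMuon | Blockwise stochastic | Contains the noise level $\sigma_1$ | – |
| This paper, RADeMuon (quadratic growth, homogeneous data) | Blockwise stochastic | $O(2^{-b_{\rm eff}})$ | $\Omega(b^{-1/2}2^{-b_{\rm eff}})$ for every admissible tuning |

Our contributions are the following. Throughout, the matrix size, number of clients, number of local steps and Newton–Schulz (NS) depth are fixed.

- **An upper bound.** Under quadratic growth, RADeMuon reaches any small accuracy $\epsilon$ above $2^{-b_{\rm eff}}$ and the heterogeneity level, up to a constant, in $\lceil\epsilon^{-4}\rceil$ rounds (Theorem 1).
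- **A nearly matching lower bound.** One convex instance with alternating widths defeats every horizon, momentum parameter, NS depth and non-increasing stepsize sequence bounded by $1/K$ (Theorem 2).
- **An example in which one extra bit halves the effective width.** It uses constant widths, exact averaging and Gaussian noise. It applies to all optimizers with bounded updates computed from gradients alone (Theorem 3).

## 2 Related Work

Li et al. (2017) observed that a stochastically rounded step from a fixed grid has variance proportional to the step length. Our Lemma 2 extends this principle to networks with several moving grids. Aysal et al. (2008) analyzed dithered consensus on one common grid. Van Baalen et al. (2020) used divisibility of level counts to build nested grids, and Yoon et al. (2022) reported degradation from aggregating models of different widths. Tang et al. (2025) analyzed Muon under floating-point errors. The closest published lower bound we know is that of Nikdan et al. (2026). It concerns vanishing stepsizes and models rounding as noise independent of the weights, so it cannot distinguish compatible from incompatible grids.

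Several proof ingredients are borrowed. The momentum-tracking decomposition follows Cutkosky & Mehta (2020). Alignment estimates for finite NS like Lemma 1 appear in Peng et al. (2026) and Wang et al. (2026). The rarely informative oracle comes from Arjevani et al. (2023). The square root in Theorem 3 mirrors the error of tracking a random walk in noise (Kalman, 1960). Heterogeneity is a separate obstruction for decentralized Muon (Zhang et al., 2026), and our lower bounds do not use it.

## 3 Method

### 3.1 Problem Setup

There are $n$ clients minimizing $f=\frac1n\sum_if_i$ over $\mathbb R^{m\times d}$. They start from a common $X_0$ with zero momentum. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear and entrywise maximum norms. A bar denotes an average over clients. The matrix entries are partitioned into fixed blocks.

**Definition 1 (Quantizer).** Width $c\ge2$ has level count $L_c=2^{c-1}-1$. The *scale* $S$ of a block is its largest absolute entry. The quantizer $Q$ rounds each entry $x$, independently and without bias, to one of its neighbors in $(S/L_c)\mathbb Z$. Zero blocks are unchanged.

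Thus $Q$ preserves every block scale, keeps zeros, and never reverses a sign. The variance of an entry is $(S/L_c)^2p(1-p)$, where $p$ is the fractional part of $L_cx/S$.

### 3.2 Algorithm and Precision Schedules

In round $t$ of RADeMuon, client $i$ sets $Y_i\leftarrow Q(X_{i,t})$. It then repeats the following $K$ times, with $G_i$ a fresh stochastic gradient at $Y_i$:

$$M_i\leftarrow Q\big(\beta M_i+(1-\beta)Q(G_i)\big),\qquad Y_i\leftarrow Q\big(Y_i-\eta_t\,\mathrm{NS}(M_i)\big).$$

The round ends with $X_{i,t+1}=\sum_jW^t_{ij}Y_j$. Each client has a weight width, a gradient width and a momentum width for the round.

The map NS divides its input by $\max\{1,\|M\|\}$ and applies $\pi(x)=xp_\kappa(x^2)$ to each singular value $J$ times. Here $p_\kappa$ is the degree-$\kappa$ Taylor polynomial of $\lambda^{-1/2}$ at $1$. As in the original analysis, the error is

$$\mathrm{Err}=\frac{\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(\bar X_t)\|_*}{\sum_{t<T}\eta_t}.$$

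A tuning $(T,\beta,\{\eta_t\})$ is *admissible* if $T\ge1$, $0\le\beta<1$, and the stepsizes are positive, non-increasing and at most $1/K$.

**Definition 2 (Effective width).** Let $B$ be a finite set of widths and $b=\min B$. A *$B$-schedule* takes all weight widths from $B$ and all other widths at least $b$. Let $b'$ be the least $c\in B$ with $L_b\nmid L_c$, or equivalently $(b-1)\nmid(c-1)$. Set $b'=\infty$ if there is none. Write

$$L=L_b,\qquad L'=L_{b'},\qquad b_{\rm eff}=\min\{b,(b+b')/4\},\qquad \epsilon_B=2^{-b_{\rm eff}}.$$

## 4 Convergence Analysis

### 4.1 Assumptions and Basic Guarantees

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $\ell$-Lipschitz, and $f(X_0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 2 (Noise and heterogeneity).** Given the past, stochastic gradients are unbiased with variance at most $\sigma_1^2$. Also $\|\nabla f_i-\nabla f\|\le\sigma_2$ everywhere.

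**Assumption 3 (Mixing).** Each $W^t$ is nonnegative, symmetric and doubly stochastic, with $\|W^t-\mathbf 1\mathbf 1^\top/n\|_{\rm op}^2\le\rho<1$.

**Assumption 4 (Quadratic growth).** For all $X$, $\|X\|^2\le R(1+f(X)-f^\star)$.

The first three follow from the assumptions of Anonymous (2027). The fourth is additional. It holds for any loss that is bounded below once an $\ell_2$ penalty is added. It lets us control the weight norms, which remain on the right-hand side of the original bound.

Let $\varphi(x)=\min\{x^2,x\}$ and $c_J=p_\kappa(0)^J$.

**Lemma 1 (Finite NS).** The matrix $O=\mathrm{NS}(M)$ satisfies

$$\langle M,O\rangle\ge\varphi(\|M\|),\qquad \|O\|\le c_J\min\{\|M\|,1\},\qquad \|O\|_\infty\le1 .$$

If $M$ has rank one, then $O=\phi(\|M\|)M/\|M\|$, where $\phi$ is concave and nondecreasing, $\phi(0)=0$ and $\phi\le1$.

We next construct a potential that pays for rounding variance. Let $\Psi$ be the piecewise linear interpolant of $\theta^2$ on $\frac1L\mathbb Z$. Consider a configuration $(Y_1,\dots,Y_n)$ and an entry $a$. Let $x_i$ be that entry of $Y_i$ and $S_i$ the scale of its block. Define

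$$\Pi_a=\frac{\bar S}{n}\sum_iS_i\Psi(x_i/S_i)-\bar x^2,\qquad \Pi=\sum_a\Pi_a,$$

where terms with $S_i=0$ vanish. Also let $D=\max_{i,j}\|Y_i-Y_j\|_\infty$ and $\Sigma=1+\sum_{\rm blocks}\bar S$. A superscript $+$ denotes the value after an operation.

**Lemma 2 (Rounding potential).** The following hold with $C$ depending only on $md$.

- **(a)** $0\le\Pi\le C(D+\Sigma/L)^2$.
- **(b)** If every client rounds at a width in $B$, then $\Sigma^+=\Sigma$ and
$$\mathbb E\Pi^++\mathbb E\|\bar Y^+-\bar Y\|^2\le\Pi+C\Sigma^2/(LL').$$
- **(c)** If $Y_i^+=Y_i+U_i$, then $\Pi^+\le\Pi+C(D+\Sigma/L)\sum_i\|U_i\|$. Here $D$ and $\Sigma$ are the larger of their old and new values.
- **(d)** Mixing gives $\Sigma^+\le\Sigma$ and $\Pi^+\le\Pi+C(D+\Sigma/L)(\Sigma-\Sigma^+)$.

### 4.2 Main Results

**Theorem 1 (Upper bound).** Under Assumptions 1–4, there are $A,C,\epsilon_0>0$, depending only on $n,m,d,K,J,\kappa,\rho,\ell,\Delta,\sigma_1,R$, with the following property. Let $\max\{\epsilon_B,\sigma_2\}\le\epsilon\le\epsilon_0$, and choose

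$$T=\lceil\epsilon^{-4}\rceil,\qquad \eta_t=\epsilon^2,\qquad \beta=1-A\epsilon^2 .$$

Then $\mathrm{Err}\le C\epsilon$ for every $B$-schedule.

For the remaining results, suppose that some block contains two entries of the same row.

**Theorem 2 (Lower bound for every admissible tuning).** Let $b\ge16$. Put $\Lambda=25$ if $b'\in\{b+1,2b\}$, and $\Lambda=80b$ otherwise. There are a $B$-schedule and a convex one-client instance, with $\ell=2$, $\Delta=\sigma_1=1$, $\sigma_2=0$ and $R=300$, on which

$$\mathrm{Err}\ge c\max\{2^{-b},\ \Lambda^{-1/2}2^{-(b+b')/4}\}$$

for all $J,\kappa$ and all admissible tunings. The constant $c>0$ depends only on $K$.

**Corollary 1 (Effective-width law).** Fix $n,m,d,K,J,\kappa,\rho$ and constants $\ell\ge2$, $\Delta\ge1$, $\sigma_1\ge1$, $R\ge300$, $\sigma_2=0$. Let $\mathcal E(B)$ be the infimum over admissible tunings of the worst $\mathrm{Err}$ over $B$-schedules and instances with at most $n$ clients. For large $b$,

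$$c\,b^{-1/2}\,2^{-b_{\rm eff}}\le\mathcal E(B)\le C\,2^{-b_{\rm eff}}.$$

The factor $b^{-1/2}$ can be dropped if $b'\in\{b+1,2b\}$ or $b'\ge3b$. This includes every $B$ consisting of powers of two.

This follows from Theorem 2 and Theorem 1 with $\epsilon=\epsilon_B$.

The next result is not specific to Muon. Call an optimizer *gradient-driven* if its local step is $Y_i\leftarrow Q(Y_i+U_i)$ with $\|U_i\|_\infty\le1/K$. The update $U_i$ may be any function of an independent random seed and all stochastic gradients seen so far by all clients. Admissibly tuned RADeMuon is gradient-driven, with the gradient and momentum rounding included in the seed.

**Theorem 3 (One extra bit).** Let $n\ge2$ and $W^t=\mathbf 1\mathbf 1^\top/n$. Let $X^\star$ have entries $1$ and $\frac12$ in one block and zeros elsewhere. Take $f_i=\frac12\|X-X^\star\|^2$, with independent $\mathcal N(0,I/(md))$ gradient noise. Suppose one client stores its weights at $b+1$ bits and the others at $b$ bits. Then every gradient-driven optimizer satisfies

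$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar X_t)\|\ge c\,2^{-b/2}$$

for all $b\ge b_1$ and $T\ge2^b$. Here $c>0$ and $b_1$ depend only on $n,m,d,K$.

**Remark 1.** Removing the extra bit improves the error on this instance to $O(2^{-b})$, by Theorem 1. Consequently, an a priori bound that covers all schedules and never worsens when a width is raised cannot certify $o(2^{-b/2})$ for this tuning at uniform width $b$. A sharp analysis must use the relation between the grids.

**Remark 2.** Methods that feed weight-rounding errors back into the update, such as that of Nikdan et al. (2026), are not gradient-driven. Theorem 3 does not apply to them.

## 5 Examples

**Table 2:** Cases of Corollary 1 that are sharp up to constants.

| Weight widths $B$ | $b_{\rm eff}$ | Least $b$ for accuracy $\epsilon$, up to $O(1)$ |
|---|---|---|
| $\{b\}$ or $\{b,2b-1\}$ | $b$ | $\log_2(1/\epsilon)$ |
| $\{b,b+1\}$ | $(2b+1)/4$ | $2\log_2(1/\epsilon)$ |
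| $\{b,2b\}$ or $\{b,2b,4b\}$ | $3b/4$ | $\frac43\log_2(1/\epsilon)$ |
| $\{b,3b\}$ | $b$ | $\log_2(1/\epsilon)$ |

**Impact of tuning.** The last row shows that incompatible grids can be harmless. Informally, they inject variance $1/(LL')$ per round. This contributes $1/(\eta LL')$ to the squared gradient, while gradient noise contributes $\eta$. Balancing the two gives gradient error $(LL')^{-1/4}$, which matters only when it exceeds the resolution $1/L$.

**Impact of the level counts.** The proof of Theorem 1 uses only that all level counts are at least $L$, and that each weight level count is a multiple of $L$ or at least $L'$. Replacing $L_c$ by $L\lfloor L_c/L\rfloor$ therefore gives Theorem 1 with $\epsilon_B=2^{-b}$ for every $B$. With 8 and 16 bits, this means using level count $32766$ in place of $32767$.

## 6 Conclusion

In the setting of Corollary 1, two widths determine the tuned accuracy of RADeMuon: the smallest one, and the smallest one incompatible with it. A factor $O(\sqrt b)$ remains open for general pairs. Our constants are not optimized, and the results are asymptotic in $b$ with $K$ fixed. The width-mixing penalty in our examples comes from repeated passage between grids. It does not conflict with the experiments of Anonymous (2027), which change width only twice.

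## A Proof of Theorem 1

### A.1 Preliminaries and Technical Lemmas

**Proof of Lemma 1.** Since $\pi(x)=1+O((1-x)^{\kappa+1})$ near $1$, the even polynomial $\pi'$ of degree $2\kappa$ equals $p_\kappa(0)(1-x^2)^\kappa$. So $\pi$ is increasing and concave on $[0,1]$ and fixes both endpoints. The function $\phi(x)=\pi^{\circ J}(\min\{x,1\})$ is therefore concave and nondecreasing, with $x\le\phi(x)\le\min\{c_Jx,1\}$ on $[0,1]$. Apply these bounds to the normalized singular values. ∎

**Proof of Lemma 2.** Fix an entry. By continuity, assume all $S_i>0$. Put $\theta_i=x_i/S_i\in[-1,1]$ and $\psi(\theta)=\Psi(\theta)-\theta^2$. Then $0\le\psi\le1/(4L^2)$ and $|\psi'|\le1/L$. Expanding gives

$$\Pi_a=\frac{\bar S}{n}\sum_iS_i\psi(\theta_i)+\frac1{2n^2}\sum_{i,j}S_iS_j(\theta_i-\theta_j)^2. \tag{S.1}$$

Moreover, $S_j|\theta_i-\theta_j|\le|S_i-S_j|+|x_i-x_j|\le2D$. This proves (a).

For (b), rounding fixes each $S_i$ and raises $\mathbb E\bar x^2$ by the variance of $\bar x^+$. If $L\mid L_c$, then $\Psi$ is affine on every rounding cell, so $\mathbb E\Psi(\theta_i^+)=\Psi(\theta_i)$. Otherwise the cell has length at most $1/L'$ and contains at most one kink of $\Psi$. The slope jumps by $2/L$ there, so $\mathbb E\Psi(\theta_i^+)-\Psi(\theta_i)\le1/(2LL')$. Summing over entries proves (b).

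For (c), regard $(x_i,S_i)$ as free variables with $|x_i|\le S_i$. The second term of (S.1) has partial derivatives

$$\frac2{n^2}\sum_jS_j(\theta_i-\theta_j)\ \text{ in }x_i,\qquad \frac1{n^2}\sum_jS_j(\theta_j^2-\theta_i^2)\ \text{ in }S_i .$$

Both have size at most $4D/n$. The one-sided partial derivatives of the first term have size at most $2\bar S/(nL)$. The constraints $|x_i|\le S_i$, $|x_i-x_j|\le D$, $|S_i-S_j|\le D$ and $\bar S\le\Sigma$ define a convex set. Integrating along a segment in this set gives

$$|\Pi_a^+-\Pi_a|\le\frac{4D+2\Sigma/L}{n}\sum_i\big(|x_i^+-x_i|+|S_i^+-S_i|\big), \tag{S.2}$$

which proves (c).

For (d), first replace $(x,S)$ by $(Wx,WS)$. This preserves $\bar x$ and $\bar S$. It does not increase $\Pi_a$, because $S\Psi(x/S)$ is jointly convex and $W$ is doubly stochastic. The true new scales satisfy $S_i^+\le(WS)_i$. By (S.2), lowering the scales to these values costs at most $(4D+2\Sigma/L)(\bar S-\bar S^+)$. ∎

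**Notation.** Put $\eta=\epsilon^2$ and $\alpha=1-\beta=A\epsilon^2$, with $A\ge1$. Note that $1/L\le4\epsilon$ and $1/(LL')\le16\epsilon^4$. Until $A$ is fixed, constants $C$ do not depend on $A$ or $\epsilon$. We choose $\epsilon_0$ last, small enough in particular that $\alpha\le\frac12$.

**Lemma S.1 (Disagreement and scale).** At every moment, $D\le C\epsilon\Sigma$ and $\Sigma^2\le C(1+f(\bar Y)-f^\star)$.

*Proof.* Let $\Xi_t=(\sum_i\|X_{i,t}-\bar X_t\|^2)^{1/2}$, and let $\Sigma^t$ be the value of $\Sigma$ at the start of round $t$. Before mixing, $\Sigma$ changes by at most $C\eta\le\frac12$, and each client moves by at most $C\epsilon\Sigma^t$. Mixing moves each client by at most $C(\Xi_t+\epsilon\Sigma^t)$. Hence

$$\Xi_{t+1}\le\sqrt\rho\,(\Xi_t+C\epsilon\Sigma^t),\qquad \Sigma^{t+1}\ge\Sigma^t-C(\Xi_t+\epsilon\Sigma^t).$$

Choose $C_1$ with $\sqrt\rho(C_1+C)<C_1$. For small $\epsilon$, induction from $\Xi_0=0$ gives $\Xi_t\le C_1\epsilon\Sigma^t$, and the first claim follows. Then $\Sigma\le1+C\|\bar Y\|+C\epsilon\Sigma$, and Assumption 4 gives the second. ∎

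Index the local steps by $\tau=tK+k$. Let $Y_{i,\tau}$ be the query point, $G_{i,\tau}$ its stochastic gradient, $M_{i,\tau}$ the updated momentum and $O_{i,\tau}=\mathrm{NS}(M_{i,\tau})$. Put $g_\tau=\nabla f(\bar Y_\tau)$ and $\bar Y_{KT}=\bar X_T$. Then

$$\bar Y_{\tau+1}=\bar Y_\tau-\eta\bar O_\tau+\xi_\tau,$$

where $\xi_\tau$ is the sum of one or two averaged rounding errors. It has mean zero given everything up to $\bar O_\tau$. By Assumptions 1 and 4, $\Sigma_0$, $\|g_0\|$ and $f(\bar Y_0)-f^\star$ are at most $C$.

Fix $s\le KT$. With sums over $0\le\tau<s$, and over clients where applicable, define

$$\mathcal M=\sum\mathbb E\varphi(\|M_{i,\tau}\|),\qquad \mathcal G=\sum\mathbb E\varphi(\|g_\tau\|),\qquad \mathcal T=\sum\mathbb E\varphi(\|M_{i,\tau}-g_\tau\|),$$

$$\mathcal V=\sum\mathbb E\|\xi_\tau\|^2,\qquad \mathcal R=1+\epsilon^4\sum\mathbb E\Sigma_\tau^2 .$$

Since $\varphi(x+y)\le4\varphi(x)+4\varphi(y)$, we have $\mathcal G\le4(\mathcal M+\mathcal T)$.

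**Lemma S.2 (Weight-rounding variance).** $\mathcal V\le\eta\mathcal M/A+CA\mathcal R$.

*Proof.* Let $\Gamma=\Pi+C_2\epsilon\Sigma^2$. By Lemma 2(d) and Lemma S.1, mixing does not increase $\Gamma$ if $C_2$ is large enough. By Lemma 2(c), update $\tau$ increases it by at most

$$C\epsilon\eta\Sigma_\tau\sum_i\|O_{i,\tau}\|\le\frac\eta A\sum_i\varphi(\|M_{i,\tau}\|)+CA\epsilon^4\Sigma_\tau^2 .$$

Here we used Young's inequality and $\|O\|^2\le c_J^2\varphi(\|M\|)$. By Lemma 2(b), each rounding decreases $\mathbb E\Gamma$ by the variance it adds to $\bar Y$, up to $C\epsilon^4\mathbb E\Sigma_\tau^2$. Now telescope, using $\Gamma\ge0$ and $\Gamma_0\le C$. ∎

**Lemma S.3 (Momentum tracking).** $\eta\mathcal T\le CA^{-1/2}\eta(\mathcal M+\mathcal G)+C\mathcal V+CA\mathcal R$.

*Proof.* Fix a client and omit its index on $Y$, $G$ and $M$. Write $\mathrm{Av}[y]_\tau=\sum_{j=0}^\tau\alpha\beta^{\tau-j}y_j$. Jensen's inequality gives $\sum\|\mathrm{Av}[y]_\tau\|^2\le\sum\|y_\tau\|^2$. For martingale differences, the bound in expectation improves by a factor $\alpha$.

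Let $\nu_\tau$ be the error from rounding the momentum, and put $Z_\tau=\beta Z_{\tau-1}+\nu_\tau$ with $Z_{-1}=0$. Setting $g_j=g_0$ for $j<0$, we have

$$M_\tau-g_\tau=-\beta^{\tau+1}g_0+\sum_{h\ge0}\alpha\beta^h(g_{\tau-h}-g_\tau)+\mathrm{Av}[\nabla f_i(Y)-g]_\tau+\mathrm{Av}[Q(G)-\nabla f_i(Y)]_\tau+Z_\tau .$$

We bound the first four terms in squared norm, summed over $\tau$ and in expectation.

- The first contributes at most $C/\alpha$.
- For the second, orthogonality of the $\xi_\tau$ gives $\sum_\tau\mathbb E\|g_{\tau-h}-g_\tau\|^2\le C(h^2\eta^2\mathcal M+h\mathcal V)$. It therefore contributes at most $C(\mathcal M/A^2+\mathcal V/\alpha)$.
- For the third, $\|\nabla f_i(Y_\tau)-g_\tau\|\le\sigma_2+CD\le C\epsilon\Sigma_\tau$. It contributes at most $C\epsilon^2\sum\mathbb E\Sigma_\tau^2$.
- The fourth averages martingale differences with conditional second moments at most $C\Sigma_\tau^2$. It contributes at most $C\alpha\sum\mathbb E\Sigma_\tau^2$.

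Since $\varphi(x)\le x^2$, these contributions fit the claimed bound.

It remains to treat $Z_\tau$. Put $z_\tau=1+\mathrm{Av}[\|G\|]_\tau$. This is known before $\nu_\tau$ is drawn, and $z_\tau\ge\beta z_{\tau-1}$. Rounding preserves the maximum norm, so $\|M_\tau\|_\infty\le z_\tau$ and

$$\|\nu_\tau\|^2\le C\epsilon^2\|M_\tau\|_\infty^2\le C\epsilon^2z_\tau\varphi(\|M_\tau\|).$$

Therefore

$$\mathbb E\frac{\|Z_\tau\|^2}{z_\tau}\le\beta\,\mathbb E\frac{\|Z_{\tau-1}\|^2}{z_{\tau-1}}+C\epsilon^2\,\mathbb E\varphi(\|M_\tau\|),$$

and summing gives $\sum\mathbb E[\|Z_\tau\|^2/z_\tau]\le C\mathcal M/A$.

Let $z_\star=2(1+\sigma_1)$. Using $\varphi(x)\le x^2$ when $z_\tau\le z_\star$ and $\varphi(x)\le x$ otherwise, we get

$$\varphi(\|Z_\tau\|)\le(z_\star+\sqrt A)\frac{\|Z_\tau\|^2}{z_\tau}+\frac{z_\tau\mathbf 1\{z_\tau>z_\star\}}{\sqrt A}.$$

Centering the norm of the gradient noise gives $\|G_\tau\|\le\|g_\tau\|+\sigma_1+C\epsilon\Sigma_\tau+\chi_\tau$. The $\chi_\tau$ are martingale differences with variance at most $\sigma_1^2$. Put $a=\mathrm{Av}[\|g\|]$ and $r=\mathrm{Av}[C\epsilon\Sigma+\chi]$. If $z_\tau>z_\star$, then $a_\tau+|r_\tau|\ge z_\tau/2\ge1$. Hence

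$$z_\tau\mathbf 1\{z_\tau>z_\star\}\le C\big(\varphi(a_\tau)+r_\tau^2\big).$$

The function $\varphi$ is within constant factors of the convex function $\sqrt{1+x^2}-1$, so Jensen's inequality gives $\sum\mathbb E\varphi(a_\tau)\le C\mathcal G$. Also $\eta\sum\mathbb Er_\tau^2\le CA\mathcal R$. Combining these estimates proves the lemma. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1, distinguishing whether or not $\|M-g\|\le\|M\|/(2c_J)$. This gives

$$\langle g,\mathrm{NS}(M)\rangle\ge\tfrac12\varphi(\|M\|)-2c_J^2\varphi(\|M-g\|).$$

Let $F_s=\mathbb Ef(\bar Y_s)-f^\star$. For small $\eta$, summing the smoothness inequality yields

$$F_s+\frac{\eta}{4n}\mathcal M\le C+C\eta\mathcal T+C\mathcal V. \tag{S.3}$$

For large $A$, Lemmas S.2 and S.3 together with $\mathcal G\le4(\mathcal M+\mathcal T)$ give

$$\eta\mathcal T+\mathcal V\le CA^{-1/2}\eta\mathcal M+CA\mathcal R .$$

Fix $A$ large enough to absorb the $\mathcal M$ term in (S.3). By Lemma S.1,

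$$F_s+\eta\mathcal G\le C\mathcal R\le C\Big(1+\epsilon^4\sum_{\tau<s}(1+F_\tau)\Big).$$

Since $\epsilon^4KT\le2K$, the discrete Gronwall inequality gives $F_s\le C$ for all $s\le KT$. Thus $\mathbb E\Sigma_\tau^2\le C$, and $\mathcal G/T\le C\epsilon^2$ at $s=KT$. Finally,

$$\|\nabla f(\bar X_t)\|\le\|g_{tK}\|+C\epsilon\Sigma_{tK}\le\epsilon+\varphi(\|g_{tK}\|)/\epsilon+C\epsilon\Sigma_{tK}.$$

Average over $t$ and use $\|\cdot\|_*\le\sqrt{\min\{m,d\}}\,\|\cdot\|$. ∎

## B Proof of Theorem 2

### B.1 The Instances

We start at $X_0=0$ and place the minimizer on two entries that share a row and a block. All iterates and momenta below stay supported on these entries, so we work in $\mathbb R^2$. Constants depend only on $K$. For $x\ne0$, let $\theta(x)=x^{(2)}/\|x\|_\infty$, where $x^{(2)}$ is the second coordinate. Then

$$|\theta(x)-\theta(y)|\le2\|x-y\|/\|x\|_\infty. \tag{S.4}$$

**The resolution bound.** Take $f=\frac12\|x-x^\star\|^2$ with $x^\star=(1,\frac12)$, exact gradients, and constant width $b$. Since $L$ is odd, every nonzero representable $x$ has $|\theta(x)-\frac12|\ge1/(2L)$. By (S.4), $\mathrm{Err}\ge1/(4L)$.

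This proves the theorem if $b'=\infty$. Otherwise set

$$w=(512K\Lambda^2LL')^{-1/4},\qquad v=\Lambda w,\qquad N=\lceil16v^2LL'\rceil .$$

It remains to prove $\mathrm{Err}\ge cw$ when $w\ge1/L$. In that case $N\le32v^2LL'$ and $8KNw^2\le\frac12$. Also $v\le\frac1{10}$, because $b\ge16$.

Let $p_k$ be the fractional part of $kL'/L$, and put $\omega_k=1/(p_k(1-p_k))\in[4,\infty]$. Grid points with large $\omega_k$ can trap the weights, so we place the minimizer where their total weight is small.

**Lemma S.4 (Choice of minimizer).** There is $\theta^\star\in[\frac13,\frac23]$ such that $I=[\theta^\star-2w,\theta^\star+2w]$ satisfies

$$\Omega:=\sum_{k/L\in I}\omega_k\le vL .$$

*Proof.* If $b'\in\{b+1,2b\}$, then $L'\equiv1\pmod L$, so $p_k=k/L$ for $0\le k<L$. With $\theta^\star=\frac12$, there are at most $5wL$ terms, each at most $5$.

In general, let $L_0=\gcd(L,L')=2^{\gcd(b-1,b'-1)}-1$. The exponent is a proper divisor of $b-1$, so $L_0\le\sqrt L\le1/(60w)$. As $k$ runs over $0,\dots,L-1$, the number $p_k$ takes each value $jL_0/L\in[0,1)$ exactly $L_0$ times. The finite $\omega_k$ therefore sum to

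$$2L\sum_{1\le j<L/L_0}\frac1j\le2Lb .$$

Centers spaced $5w$ apart in $[\frac13,\frac23]$ give at least $1/(15w)$ disjoint candidate intervals. At least $1/(20w)$ of them contain no point with $p_k=0$. One of these has $\Omega\le40bwL$. ∎

**The switching instance.** Use weight width $b$ in even rounds and $b'$ in odd rounds. Let $x^\star=(1,\theta^\star)$. Let $h$ be the Huber function with $h(0)=0$ and $\nabla h(y)=y\min\{1,w/\|y\|\}$. Define

$$f(x)=h(x-x^\star)+\tfrac12(\|x\|-12)_+^2,$$

using the same formula on all of $\mathbb R^{m\times d}$. The oracle returns the exact gradient of the second term. It multiplies the gradient of the first term by $\zeta/w^2$, where $\zeta$ is a fresh Bernoulli$(w^2)$ coin.

This instance has the constants stated in the theorem. Moreover, $\|\nabla f(x)\|\ge w$ whenever $\|x-x^\star\|\ge w$, because then $\langle\nabla f(x),x-x^\star\rangle\ge w\|x-x^\star\|$.

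### B.2 Escape from the Minimizer

*Period* $s$ consists of rounds $2s+1$ and $2s+2$. Its starting point $x_s=\bar X_{2s+1}$ lies on the $b$-bit grid. Call the period *good* if $\|x_s-x^\star\|\le w$, and *bad* otherwise.

**Lemma S.5 (Escape).** Condition on the past at the start of a good period. There is an integer $1\le\mu\le N$, determined by that past, such that the next $2\mu$ periods, including this one, contain at least $c\mu$ bad periods in expectation.

*Proof.* Renumber the period as $0$. We first study the process that receives only zero gradients from now on.

Its momentum satisfies $\|M_j\|_\infty=\beta^j\|M_0\|_\infty$, and no coordinate reverses sign. Let $u_j$ be its $j$-th update and $\eta_{(j)}$ the corresponding stepsize. By Lemma 1,

$$a_j\le\|u_j\|\le\sqrt2\,a_j,\qquad a_j:=\eta_{(j)}\phi(\beta^j\|M_0\|_\infty).$$

The $a_j$ are deterministic, non-increasing and at most $1/K$. Put $U_s=\sum_{j=1}^{2Ks}a_j$. Let $\mu$ be the first $s$ with $U_s\ge v$, capped at $N$. Then $U_{2\mu}\le2U_\mu\le2(v+2)$. Only updates change the scale, so for $2\mu$ periods it stays below $8$, and the iterates have norm below $12$.

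Put $r_s=\max\{U_s,v\}$. By Lemma 2 with $n=1$ and $D=0$, the total rounding variance in $s\le2\mu$ periods is at most $C(L^{-2}+U_s/L+N/(LL'))$. Since $v\ge1/L$,

$$\mathbb E\|x_s-x_0\|^2\le Cr_s^2. \tag{S.5}$$

We claim that either $\mu=N$ and the first $N$ periods contain at least $N/2$ bad ones in expectation, or

$$\mathbb E\|x_s-x_0\|\ge r_s/2\qquad(\mu\le s<2\mu). \tag{S.6}$$

*Case 1: $U_\mu\ge v$.* Rounding is unbiased, and all updates lie in one fixed quadrant. So $\|\mathbb E(x_s-x_0)\|\ge U_s/\sqrt2$, which gives (S.6).

*Case 2: $U_\mu<v$.* Now $\mu=N$, $U_s\le2v$, and the scale stays above $\frac12$. Consider the convex, $\Omega$-Lipschitz function

$$H(\theta)=\sum_{k/L\in I}\omega_k\,|\theta-k/L| .$$

Rounding preserves the mean of $\theta$, so it never decreases $\mathbb EH(\theta)$. By (S.4), update $u_j$ decreases $H(\theta)$ by at most $4\Omega\|u_j\|$.

A good period starts at some $\theta=k/L\in I$. Its first rounding, to $b'$ bits, raises the mean of $|\theta-k/L|$ from $0$ to $2p_k(1-p_k)/L'$. It therefore raises the mean of $H$ by at least $2/L'$.

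Suppose the first $N$ periods contain at least $N/2$ good ones in expectation. Then, for $N\le s<2N$,

$$4\Omega\,\mathbb E\|x_s-x_0\|\ge\mathbb EH(\theta(x_s))-H(\theta(x_0))\ge N/L'-4\sqrt2\,\Omega U_s .$$

Since $0<\Omega\le vL$, we obtain $\mathbb E\|x_s-x_0\|\ge(4-2\sqrt2)v\ge r_s/2$. This proves the claim.

Under (S.5) and (S.6), the Paley–Zygmund inequality gives $\|x_s-x_0\|\ge v/4>2w$ with probability at least $c$. Period $s$ is then bad. So the lemma holds for the zero-gradient process.

The true process agrees with it whenever the next $4K\mu$ coins are all zero. This event is independent of the rounding randomness and has probability at least $\frac12$. ∎

### B.3 Proof of Theorem 2

We show that, for every $1\le T'\le T$,

$$\sum_{t<T'}\mathbb E\|\nabla f(\bar X_t)\|\ge cwT'. \tag{S.7}$$

If $T'\le8N$, then with probability at least $\frac12$ all coins in these rounds are zero. The iterate then stays at $0$, which gives (S.7).

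Otherwise let $P=\lfloor T'/2\rfloor\ge4N$. Partition the periods into consecutive phases. A phase starting at a bad period has length one. A phase starting at a good period has the length $2\mu$ from Lemma S.5. Given its past, each phase contains in expectation a number of bad periods at least a constant times its length.

The phases that start before period $P-2N$ end by period $P$ and cover at least $P/2$ periods. This proves (S.7).

Since the stepsizes are non-increasing, Abel summation turns (S.7) into $\mathrm{Err}\ge cw$. ∎

## C Proof of Theorem 3

Constants depend only on $n,m,d,K$. We choose $\gamma\le\frac1{32}$ first and $c_1\le1$ afterwards. Put $N=\lfloor c_1L\rfloor$ and $w=\sqrt N/L$, and take $b_1$ large enough that $N\ge2$.

Condition on the past at the start of any round and on the optimizer's seed. Renumber this round as $0$, and write $e_t=\|\bar X_t-X^\star\|$. We will prove

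$$\mathbb E\sum_{t<N}e_t\ge\gamma^2Nw/2. \tag{S.8}$$

The theorem follows, because $w\ge c2^{-b/2}$ and $T\ge N$ rounds contain at least $T/(2N)$ disjoint stretches of length $N$.

**Step 1: The accumulated rounding error is small.** Let $\tau$ be the first $t$ with $\sum_{s\le t}e_s>\gamma Nw$, capped at $N$. Let $\mathcal A=\{\tau=N\}$. Every client starts round $t$ at $\bar X_t$, so all scales in that round are at most $2+e_t$. Since $N\le L$,

$$\sum_{t<\tau}(2+e_t)^2\le8N+2(Nw)^2\le10N .$$

Let $Z_t$ be the sum of the client-averaged weight-rounding errors in the rounds before $\min\{t,\tau\}$. It is a martingale whose squared increments sum to at most $Cw^2$. Burkholder's inequality gives

$$\mathbb E\|Z_t\|^4\le Cw^4. \tag{S.9}$$

**Step 2: The optimizer can barely detect this error.** Let $\hat Y_i$ be the trajectory obtained from the same updates with all weight rounding omitted from round $0$ on. In a round $t<\tau$, the difference $Y_i-\hat Y_i$ equals $Z_t$ plus the client's own rounding errors in that round.

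Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law in which gradients are evaluated at $\hat Y_i$ instead. Step 1 holds under both laws. For the processes stopped at $\tau$, the chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{md}2\,\mathbb E_{\mathbb P}\sum_{\text{queries in rounds }t<\tau}\|Y_i-\hat Y_i\|^2\le CNw^2\le Cc_1^2 .$$

By Pinsker's inequality, $\mathbb P(\mathcal A)\le\mathbb Q(\mathcal A)+Cc_1$.

**Step 3: Undetected rounding errors spread.** Under $\mathbb Q$, the updates are independent of the weight-rounding randomness. Condition on all of them. Then (S.9) still holds, and $\bar X_t-Z_t$ equals a deterministic matrix on $\{t\le\tau\}$. Suppose, for a contradiction, that $\mathcal A$ has conditional probability above $1-\gamma$.

Consider a round with $e_t\le\frac18$. The distinguished block has scale at least $\frac78$, and its second entry divided by the scale is some $\theta\in[\frac14,\frac34]$. Since $L_{b+1}=2L+1$,

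$$\theta=L_{b+1}\theta-2L\theta .$$

So $L\theta$ or $L_{b+1}\theta$ is at distance at least $\frac1{12}$ from the integers. The first rounding of this round therefore adds variance at least $c/L^2$ to the client average.

On $\mathcal A$, at most $8\gamma Nw\le N/4$ rounds have $e_t>\frac18$. Hence

$$\mathbb E\|Z_t\|^2\ge cw^2\qquad(N/2\le t<N). \tag{S.10}$$

By the definition of $\mathcal A$, some $t$ in this range has $\mathbb E[e_t\mathbf 1_{\mathcal A}]\le3\gamma w$. Let $Z_t'$ come from an independent run with the same updates. Splitting according to whether both runs lie in $\mathcal A$, and using (S.9), we get

$$\mathbb E\|Z_t-Z_t'\|\le6\gamma w+C\sqrt\gamma\,w .$$

Hölder's inequality now yields

$$2\,\mathbb E\|Z_t\|^2=\mathbb E\|Z_t-Z_t'\|^2\le\big(\mathbb E\|Z_t-Z_t'\|\big)^{2/3}\big(\mathbb E\|Z_t-Z_t'\|^4\big)^{1/3}\le C\gamma^{1/3}w^2 .$$

This contradicts (S.10) once $\gamma$ is a small enough constant, independent of $c_1$. Thus $\mathbb Q(\mathcal A)\le1-\gamma$.

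Choose $c_1$ so that Step 2 gives $\mathbb P(\mathcal A)\le1-\gamma/2$. Outside $\mathcal A$ we have $\sum_{t<N}e_t>\gamma Nw$, which proves (S.8). ∎
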